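# THE RATE OF CONVERGENCE OF UZAWA'S ALGORITHM FOR PLANE CONTACT PROBLEMS WITH A GIVEN FRICTION

Claude

*Autonomous unpublished manuscript*

## INTRODUCTION

When an elastic body rests on a rough rigid support, friction adds a non-differentiable term to its energy. Haslinger and Tvrdý [1] treat this term by a multiplier and Uzawa's algorithm. Their scheme has an unusual feature: the displacement is discretized, but the set of multipliers is not. A quadrature formula enters only in the implementation. We ask how fast this algorithm converges, and what difference the quadrature formula makes.

We consider linear triangles, a straight contact boundary divided into $m$ edges, a friction bound lying between two positive constants, and a constant admissible step. Fix the mesh and the load, and take the largest error of the $k$-th displacement over all initial multipliers. We prove that this error either decays geometrically or has the exact order $k^{-\alpha}$, where $\alpha$ is one of the numbers

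$$2,\quad 1,\quad \frac23,\quad \frac47,\quad \frac8{15},\quad\dots,\quad \frac{2^m}{2^{m+1}-1}.$$

A finite procedure determines $\alpha$ from the discrete solution. The exponents below $1$ belong to a null set of loads. If one end of the contact boundary is free and the other is fixed, all the exponents occur, and the last is attained from the initial multiplier $0$. For the same end conditions, equal edges and a constant friction bound, we also find the worst convergence factor for every symmetric quadrature formula with positive weights. Its distance from $1$ has order $m^{-1}$ for the trapezoidal rule and $m^{-3}$ for the midpoint and Simpson rules. It is exponentially small in $m$ for Gauss rules with two or more points.

Convergence of the displacements is classical (see [2]), and the theory of dual gradient methods gives the rate $O(k^{-1/2})$ (see [3], Chap. 12). Faster rates of gradient projection are known for bang-bang solutions (see [4], [5]). In our setting their hypotheses allow the slip only isolated zeros, which excludes every stick zone. After quadrature, geometric convergence follows from Hoffman's bound (see [6], [7]), with a factor that those results do not evaluate.

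Our procedure is a form of the facial reduction of Borwein and Wolkowicz [8]. For matrix inequalities, Sturm [9] showed that each reduction costs at most a square root in the error bound, and the resulting upper bounds for alternating projections are in [10]. Such bounds need not be attained: Ochiai, Sekiguchi and Waki [11] give examples of a gap, and a family with two reductions for which there is none. For the friction problem we obtain matching upper and lower bounds for every load, whatever the number of reductions.

## 1. SETTING OF THE PROBLEM

As in [1], let $\Omega\subset\mathbb R^2$ be a bounded polygonal Lipschitz domain. Its boundary consists of a clamped part $\Gamma_u$ of positive length, a part $\Gamma_0$ on which the normal displacement $v_n$ vanishes, a part with prescribed tractions, and the contact part $\Gamma$. We assume that $\Gamma$ is a closed straight segment, and that $\Gamma_0$ can meet it only at a right angle. An end of $\Gamma$ is *fixed* if it lies in $\bar\Gamma_u\cup\bar\Gamma_0$, and *free* otherwise.

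Take a triangulation compatible with this decomposition. Its nodes on $\Gamma$ are $x_0<\dots<x_m$, with $m\ge2$, and the *edges* are $e_i=[x_{i-1},x_i]$. Let $V_h$ be the space of continuous piecewise linear displacements satisfying the conditions on $\Gamma_u$ and $\Gamma_0$. Writing $v_t$ for the tangential component, set

$$K_h=\{v\in V_h: v_n\le0\text{ on }\Gamma\},\qquad W=\{v_t|_\Gamma: v\in V_h\}.$$

Thus $W$ consists of the continuous piecewise linear functions that vanish at the fixed ends. Each $w\in W$ is the tangential trace of some $v\in V_h$ with $v_n=0$ on $\Gamma$. We call such a $v$ a *lift* of $w$.

Let $a$ be the elastic bilinear form, which is symmetric, bounded and coercive, and let $\|v\|_a^2=a(v,v)$. The load $L$ is any linear functional on $V_h$; every such functional is produced by a body force in $L^2$. The friction bound $g$ is measurable, with $0<g_0\le g\le g_1$. We write

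$$(\lambda,\mu)=\int_\Gamma g\lambda\mu,\qquad \|\mu\|^2=(\mu,\mu),\qquad \|\mu\|_{1,F}=\int_F g|\mu|,$$

and denote by $P$ the orthogonal projection of $L^2(\Gamma)$ onto $W$.

The discrete solution $u_h$ minimizes $\mathcal J(v)=\frac12a(v,v)-L(v)+\int_\Gamma g|v_t|$ on $K_h$. Its slip is $\bar w=(u_h)_t$. Put

$$\Lambda=\{\lambda\in L^2(\Gamma):|\lambda|\le1\},\qquad \mathcal L(v,\lambda)=\tfrac12a(v,v)-L(v)+(\lambda,v_t).$$

For $\lambda\in L^2(\Gamma)$, let $u(\lambda)$ minimize $\mathcal L(\cdot,\lambda)$ on $K_h$, and let $w(\lambda)=u(\lambda)_t$.

**Definition 1.1.** Let $\beta=\max_{0\neq v\in V_h}\|v_t\|^2/\|v\|_a^2$ and $0<\varrho<2/\beta$. *Uzawa's algorithm* is the iteration

$$\lambda_0\in\Lambda,\qquad \lambda_{k+1}=U\lambda_k:=\Pi\big(\lambda_k+\varrho\,w(\lambda_k)\big),$$

where $\Pi$ is pointwise truncation to $[-1,1]$. We write $u^{(k)}=u(\lambda_k)$ and $w_k=w(\lambda_k)$.

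In Sections 2–4, the positive constants $c,C$, and those implied by $O$ and $\asymp$, may depend on the mesh, the data and $\varrho$. They do not depend on $k$ or $\lambda_0$. All norms on $W$ are equivalent, and $\|P\mu\|\le C\|\mu\|_{1,\Gamma}$.

## 2. THE DUAL PROBLEM

We recall some facts from duality (see [2]). The function $D(\lambda)=-\mathcal L(u(\lambda),\lambda)$ is convex, depends only on $P\lambda$, and has the gradient $-w(\lambda)$. Its minimizers on $\Lambda$ form a non-empty set $S$, the set of *multipliers*. Each $\bar\lambda\in S$ satisfies $u(\bar\lambda)=u_h$ and $\bar\lambda\bar w=|\bar w|$. Fix one of them, and set

$$E(\lambda)=D(\lambda)-D(\bar\lambda),\qquad r(\lambda)=P(\lambda-\bar\lambda),\qquad d(\lambda)=\operatorname{dist}(\lambda,S).$$

**Lemma 2.1.** *For $\lambda,\mu\in L^2(\Gamma)$,*

$$\|u(\lambda)-u(\mu)\|_a\asymp\|w(\lambda)-w(\mu)\|\asymp\|P(\lambda-\mu)\|,\tag{2.1}$$

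$$\|\lambda-\mu+\varrho(w(\lambda)-w(\mu))\|^2\le\|\lambda-\mu\|^2-\varrho(2-\varrho\beta)\|u(\lambda)-u(\mu)\|_a^2.\tag{2.2}$$

*In particular, $S=\{\lambda\in\Lambda:r(\lambda)=0\}$. For $\lambda\in\Lambda$, uniformly in $\bar\lambda\in S$,*

$$E(\lambda)\asymp\|r(\lambda)\|^2+(|\bar w|,|\lambda-\bar\lambda|),\tag{2.3}$$

$$E(U\lambda)\le E(\lambda)-c\|U\lambda-\lambda\|^2,\tag{2.4}$$

$$\|U\lambda-\bar\lambda\|^2\le\|\lambda-\bar\lambda\|^2-cE(U\lambda).\tag{2.5}$$

*Proof.* Adding the variational inequalities for $u(\lambda)$ and $u(\mu)$ gives

$$\beta^{-1}\|w(\lambda)-w(\mu)\|^2\le\|u(\lambda)-u(\mu)\|_a^2\le-\big(P(\lambda-\mu),w(\lambda)-w(\mu)\big).\tag{2.6}$$

This yields (2.2). For a lift $v$ we have $a(u(\lambda)-u(\mu),v)=-(\lambda-\mu,v_t)$, so $\|P(\lambda-\mu)\|\le C\|u(\lambda)-u(\mu)\|_a$. Together with (2.6), this proves (2.1).

Put $\delta=\lambda-\bar\lambda$. Then $-\bar w\delta=|\bar w||\delta|$ and

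$$E(\lambda)=-(\bar w,\delta)+\int_0^1\big(\bar w-w(\bar\lambda+s\delta),\delta\big)\,ds.$$

The integrand is comparable to $s\|P\delta\|^2$, which proves (2.3). By (2.6), the gradient of $D$ is $\beta$-Lipschitz. Since $\varrho(w(\lambda),U\lambda-\lambda)\ge\|U\lambda-\lambda\|^2$, we obtain (2.4) with $c=1/\varrho-\beta/2$.

Finally, put $\delta^+=U\lambda-\bar\lambda$ and $z=\delta+\varrho(w(\lambda)-\bar w)$. The projection inequality $(z+\varrho\bar w-\delta^+,\delta^+)\ge0$ reads

$$\|\delta^+\|^2\le\|z\|^2-\|z-\delta^+\|^2-2\varrho(|\bar w|,|\delta^+|).$$

Here $\|z\|^2\le\|\delta\|^2-c\|P\delta\|^2$ and $\|P\delta^+\|\le C\|P\delta\|+\|z-\delta^+\|$. Hence (2.5) follows from (2.3). ∎

## 3. THE INDEX OF THE PROBLEM

For a union of edges $F$, define

$$\mathcal C(F)=\{w\in W:\bar\lambda w=|w|\text{ a.e. on }\Gamma\setminus F\},\qquad \Lambda(F)=\{\lambda\in\Lambda:\lambda=\bar\lambda\text{ on }F\}.$$

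The first set is a convex cone. Starting from $G_{-1}=\emptyset$, $\mathcal C_0=\mathbb R_+\bar w$ and $G_0=\operatorname{supp}\bar w$, put

$$\mathcal C_i=\mathcal C(G_{i-1}),\qquad G_i=G_{i-1}\cup\bigcup_{w\in\mathcal C_i}\operatorname{supp}w\qquad(i\ge1).$$

The *layer* $H_i$ is the union of the closed edges that belong to $G_i$ but not to $G_{i-1}$. If $H_i$ is empty for some $i\ge1$, so are all later layers. Let $G$ be the union of the layers. On each edge of $G$, the function $\bar\lambda$ is the sign of a non-zero affine function. Mechanically, the body slips on $H_0$. On the other layers it sticks, although the friction force is at its bound.

The construction does not depend on $\bar\lambda$. Indeed, all multipliers agree on $G_0$. If they agree on $G_{i-1}$, they give the same value to $\int_{\Gamma\setminus G_{i-1}}g(|w|-\lambda w)$ for each $w\in W$. They therefore define the same cone $\mathcal C_i$ and agree on $G_i$.

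**Definition 3.1.** If all layers are empty, the *index* is $\nu=-1$. Otherwise let $H_\ell$ be the last non-empty layer. Put $\nu=\ell$ if the functions of $\mathcal C_\ell$ have a common zero in $H_\ell$, and $\nu=\ell-1$ if they have none. We write $N=2^{\nu+1}$.

Clearly $-1\le\nu\le m$. The part $\Gamma\setminus G$ is handled by Robinson's argument (see [12]).

**Lemma 3.1.** *Suppose that all functions of $\mathcal C(F)$ vanish outside $F$, as is the case for $F=G$. Let $Y$ be the orthogonal complement of $\mathcal C(F)$ in $W$. For all sufficiently small $p\in Y$, the set $S(p)=\{\mu\in\Lambda(F):r(\mu)=p\}$ is non-empty, and*

$$\operatorname{dist}(\lambda,S(p))\le C\|r(\lambda)-p\|\qquad\forall\lambda\in\Lambda(F).$$

*Proof.* Here $\mathcal C(F)$ is the space of all functions of $W$ that vanish outside $F$. The compact convex set $r(\Lambda(F))$ lies in $Y$. Its support function $\int_{\Gamma\setminus F}g(|w|-\bar\lambda w)$ is positive on $Y\setminus\{0\}$. The set therefore contains a ball of $Y$ about $0$, say of radius $2\eta$.

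Let $\|p\|\le\eta$ and $q=r(\lambda)-p\neq0$. Choose $\lambda'\in S(p-\eta q/\|q\|)$. Then $(1-\theta)\lambda+\theta\lambda'\in S(p)$ for $\theta=\|q\|/(\|q\|+\eta)$. Since $\Lambda$ is bounded, the estimate follows. ∎

**Theorem 3.1.** *For $\lambda\in\Lambda$ and $0\le i\le m$,*

$$\|\lambda-\bar\lambda\|_{1,G_i}\le CE(\lambda)^{1/2^{i+1}},\tag{3.1}$$

$$d(\lambda)^{2N}\le CE(\lambda).\tag{3.2}$$

*Proof.* Write $\delta=\lambda-\bar\lambda$ and $E=E(\lambda)$, and note that $E$ is bounded on $\Lambda$. Two functions of $\mathcal C_i$ never have opposite signs on $H_i$. Hence a finite sum of them gives $\zeta_i\in\mathcal C_i$ that vanishes identically on no edge of $H_i$. If $\nu=\ell-1$, compactness lets us choose $\zeta_\ell$ without zeros in $H_\ell$.

Let $I_i=\int_{\Gamma\setminus G_{i-1}}g|\zeta_i||\delta|$. By (2.3), $I_0\le CE$, and for $i\ge1$,

$$I_i=-(\zeta_i,\delta)+\int_{G_{i-1}}g\zeta_i\delta\le C\big(E^{1/2}+\|\delta\|_{1,G_{i-1}}\big).$$

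The subset of $H_i$ where $|\zeta_i|<s$ has measure $O(s)$. Thus $\|\delta\|_{1,H_i}\le Cs+I_i/s$ for all $s>0$, so that $\|\delta\|_{1,H_i}\le CI_i^{1/2}$. Induction gives (3.1).

If $\nu=\ell-1$, the last step improves to $\|\delta\|_{1,H_\ell}\le CI_\ell$. In every case, therefore, $\|\delta\|_{1,G}\le CE^{1/N}$. Replace $\lambda$ by $\bar\lambda$ on $G$, and apply Lemma 3.1 with $p=0$. We obtain

$$d(\lambda)^2\le C\big(\|\delta\|_{1,G}+\|r(\lambda)\|^2\big)\le CE^{1/N}.\qquad∎$$

We next show that the exponent in (3.2) is always exact. Let $\kappa_y\in W$ represent evaluation at $y$, so that $(\kappa_y,w)=w(y)$. Suppose that $\bar\lambda$ has the constant value $\chi=\pm1$ on a one-sided neighbourhood of $y$. The *flip of size $\tau$ at $y$* is the function $\lambda$ obtained by reversing the sign of $\bar\lambda$ on an interval $J_\tau$ in that neighbourhood, with end point $y$ and $\int_{J_\tau}g=\tau/2$. It satisfies

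$$r(\lambda)=-\chi\tau\kappa_y+O(\tau^2).\tag{3.3}$$

**Lemma 3.2.** *Let $F$ be a union of edges. If $p\in W$ and $(p,w)\le0$ for all $w\in\mathcal C(F)$, then there is $\lambda\in\Lambda(F)$ with $\|r(\lambda)-p\|\le C\|p\|^2$.*

*Proof.* Put $X=r(\Lambda(F))$. Call $q\in W$ *accessible* if $\operatorname{dist}(\tau q,X)\le C\tau^2$ for $\tau\ge0$. Since $0\in X$, only small $\tau$ matter. On an edge $e=[y',y'']$ outside $F$, the condition $\bar\lambda w=|w|$ takes one of three forms.

(i) If $\bar\lambda=\chi=\pm1$ on $e$, it means $\chi w(y')\ge0$ and $\chi w(y'')\ge0$. The vectors $-\chi\kappa_{y'}$ and $-\chi\kappa_{y''}$ are accessible by (3.3).

(ii) If $\bar\lambda=\chi\operatorname{sign}(x-y)$ with $\chi=\pm1$ and $y'<y<y''$, it means $w(y)=0$ and $\chi w(y'')\ge0$. The vectors $\pm\kappa_y$ and $-\chi\kappa_{y''}$ are accessible by (3.3).

(iii) Otherwise it means $w(y')=w(y'')=0$. The vectors $\pm\kappa_{y'}$ and $\pm\kappa_{y''}$ are accessible by Lemma 3.1, applied to the union of all edges other than $e$.

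Thus $\mathcal C(F)=\{w:(q_j,w)\le0,\ j=1,\dots,M\}$ with accessible $q_j$. By Farkas' lemma, $p=\sum\tau_jq_j$ with $\tau_j\ge0$. By Carathéodory's theorem we may use only linearly independent vectors, so that $\tau_j\le C\|p\|$. Now $p$ is the mean of the vectors $M\tau_jq_j$, and the distance from $X$ is a convex function. ∎

**Theorem 3.2.** *Let $\nu\ge0$. For every small $\tau>0$ there is $\lambda\in\Lambda$ with $d(\lambda)^2\ge c\tau$ and $E(\lambda)\le C\tau^N$.*

*Proof.* Begin with a flip $\lambda$ of size $\tau$ at a point $y$, with $J_\tau\subset H_\ell$. If $\nu=\ell$, take for $y$ a common zero of $\mathcal C_\ell$. When $\ell=0$, (2.3) already gives $E(\lambda)\le C\tau^2$.

Let $\ell\ge1$. Then $\lambda\in\Lambda(G_{\ell-1})$ and $r(\lambda)=O(\tau)$. If $\nu=\ell$, the vector $\kappa_y$ is orthogonal to $\mathcal C_\ell$, so Lemma 3.2 gives $\lambda'\in\Lambda(G_{\ell-1})$ with $r(\lambda')=\chi\tau\kappa_y+O(\tau^2)$. In this case we replace $\lambda$ by $(\lambda+\lambda')/2$, whose residual $r$ is $O(\tau^2)$.

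Suppose next that $\lambda\in\Lambda(G_i)$ with $i\ge1$. The functions of $\mathcal C_i$ vanish outside $G_i$, so they are orthogonal to $r(\lambda)$. Lemma 3.2, with $p=-r(\lambda)$, gives $\lambda'\in\Lambda(G_{i-1})$ such that

$$\big\|r\big(\tfrac12(\lambda+\lambda')\big)\big\|\le C\|r(\lambda)\|^2.$$

Perform this averaging for $i=\ell-1,\dots,1$. The result lies in $\Lambda(G_0)$ and has residual $O(\tau^{2^\nu})$. By (2.3), $E(\lambda)\le C\tau^N$.

On $J_\tau$ we have $|\bar\lambda|=1$, so all deviations from $\bar\lambda$ have the same sign there. Each averaging at most halves the deviation, and finally $|\lambda-\bar\lambda|\ge2^{1-\ell}$ on $J_\tau$. Since all multipliers agree on $G$, we get $d(\lambda)^2\ge c\tau$. ∎

## 4. THE RATE OF CONVERGENCE

Put

$$\varepsilon_k=\sup_{\lambda_0\in\Lambda}\|u^{(k)}-u_h\|_a.$$

This sequence is non-increasing, since $U\Lambda\subset\Lambda$. We call the problem *pinned* if every function of $\mathcal C_1$ vanishes at every zero of $\bar w$.

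**Theorem 4.1.** *Under the assumptions of Section 1, $\lambda_k$ converges in $L^2(\Gamma)$ to a multiplier $\lambda_\infty$. If $\nu=-1$, then $\varepsilon_k$ and $\sup_{\lambda_0}\|\lambda_k-\lambda_\infty\|$ are $O(q^k)$ for some $q<1$. If $\nu\ge0$, then for $k\ge1$,*

$$\sup_{\lambda_0}\|\lambda_k-\lambda_\infty\|^2\asymp k^{-1/(N-1)},\qquad \sup_{\lambda_0}E(\lambda_k)\asymp k^{-N/(N-1)},\tag{4.1}$$

*and*

$$\varepsilon_k\asymp\begin{cases}k^{-2}&\text{if }\nu=0\text{ and the problem is pinned},\\[2pt] k^{-2^\nu/(2^{\nu+1}-1)}&\text{otherwise}.\end{cases}\tag{4.2}$$

*Proof.* **(a) Upper bounds.** Put $s_k=d(\lambda_k)^2$. By (2.5) and (3.2),

$$s_{k+1}+cs_{k+1}^N\le s_k.$$

For $N=1$ this gives geometric decay. For $N\ge2$ and $s_{k+1}>0$, the boundedness of $s_k$ gives

$$s_{k+1}^{1-N}-s_k^{1-N}\ge s_{k+1}^{1-N}\big(1-(1+cs_{k+1}^{N-1})^{1-N}\big)\ge c'.$$

Hence $s_k\le Ck^{-1/(N-1)}$.

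By (2.5), all later iterates stay within $d(\lambda_k)$ of the multiplier nearest to $\lambda_k$. The sequence therefore converges, and $d(\lambda_k)\le\|\lambda_k-\lambda_\infty\|\le2d(\lambda_k)$. Summing (2.5) and using (2.4), we get $ckE(\lambda_{2k})\le s_k$. Since $\|u(\lambda)-u_h\|_a^2\le CE(\lambda)$, this proves all the upper bounds except the first line of (4.2).

**(b) Lower bounds in (4.1).** Take $\lambda_0$ from Theorem 3.2, with $\tau=c_1k^{-1/(N-1)}$. By (2.4) and the Cauchy–Schwarz inequality,

$$\|\lambda_k-\lambda_0\|^2\le CkE(\lambda_0)\le Cc_1^{N-1}\tau.$$

For small $c_1$ it follows that $d(\lambda_k)^2\ge c\tau$. Then (3.2) gives $E(\lambda_k)\ge c\tau^N$.

**(c) The case $\nu\ge1$.** For $j\ge k$ we have $|w_j-\bar w|\le C\varepsilon_k$ on $\Gamma$. Hence

$$\lambda_j=\bar\lambda\quad\text{wherever }|\bar w|\ge C\varepsilon_k+\frac2{\varrho k},\qquad j\ge2k.\tag{4.3}$$

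Indeed, at such a point each step from the $k$-th on moves the iterate by at least $2/k$ towards $\operatorname{sign}\bar w$, until that value is reached. The set $\{0<|\bar w|<s\}$ has measure $O(s)$, so (2.3) gives

$$E(\lambda_{2k})\le C(\varepsilon_k^2+k^{-2}).$$

As $N/(N-1)<2$, comparison with (4.1) proves the lower bound in (4.2) for large $k$. Monotonicity of $\varepsilon_k$ extends it to all $k$.

**(d) The case $\nu=0$, not pinned.** There are $\zeta\in\mathcal C_1$ and a zero $y$ of $\bar w$ with $\zeta(y)\ne0$. We may arrange that $\bar\lambda=\operatorname{sign}\zeta(y)$ on a one-sided neighbourhood of $y$. If $H_1\neq\emptyset$, take $y$ inside an edge of $H_1$. If $H_1=\emptyset$, then $\mathcal C_1$ is a linear space, and we may change the sign of $\zeta$.

Let $\lambda_0$ be the corresponding flip of size $\tau$. Then $E(\lambda_j)\le E(\lambda_0)\le C\tau^2$. Thus, for some constant $A$, we have $|w_j-\bar w|\le A\tau$ on $\Gamma$ for all $j$, and $|\bar w|\le A\tau$ on $J_\tau$. Where $|\bar w|>A\tau$, the iterates remain equal to $\bar\lambda$. Elsewhere one step changes them by at most $2\varrho A\tau$. Consequently,

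$$\|\lambda_k-\lambda_0\|_{1,G_0\cup J_\tau}\le Ck\tau^2.$$

Outside $G_0$ we have $\zeta(\lambda_k-\bar\lambda)\le0$. Therefore

$$(\zeta,r(\lambda_k))\le-\tau|\zeta(y)|+Ck\tau^2.$$

Taking $\tau=c_1/k$ with small $c_1$ gives $\varepsilon_k\ge c/k$.

**(e) The case $\nu=0$, pinned.** Since $(|\bar w|,|\lambda-\bar\lambda|)=-(\bar w,r(\lambda))$, we have $E(\lambda)\le C\|r(\lambda)\|$. Thus (4.1) gives $\varepsilon_k\ge ck^{-2}$.

For the upper bound, note that $G=G_0$, and use the notation of Lemma 3.1 with $F=G$. Let $k$ be large, and put

$$\delta_k=(\lambda_k-\bar\lambda)1_G,\qquad \hat\lambda_k=\lambda_k-\delta_k\in\Lambda(G).$$

By (a), $\varepsilon_k\le C/k$. By (4.3), $\delta_k$ is then supported within distance $C/k$ of the finitely many zeros of $\bar w$ in $G$. There $|w_k|\le C/k$, so $\|\delta_{k+1}-\delta_k\|_{1,G}\le Ck^{-2}$. Let $-p_k$ be the projection of $\delta_k$ onto $Y$. The functions of $\mathcal C(G)=\mathcal C_1$ vanish at those zeros, and hence

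$$p_k=O(k^{-1}),\qquad p_{k+1}-p_k=O(k^{-2}),\qquad P\delta_k+p_k=O(k^{-2}).$$

Let $\mu_k$ be the point of $S(p_k)$ nearest to $\hat\lambda_k$, and let $z_k=\hat\lambda_k-\mu_k$. Then $Pz_k=r(\lambda_k)+O(k^{-2})$, and Lemma 3.1 gives $\|z_k\|\le C\|Pz_k\|$. Since $\bar w=0$ outside $G$, (2.1) and (2.2) yield, with a fixed $q<1$,

$$\|\hat\lambda_{k+1}-\mu_k\|\le\|z_k+\varrho(w(\bar\lambda+z_k)-\bar w)\|+Ck^{-2}\le q\|z_k\|+Ck^{-2}.$$

Lemma 3.1 also gives $\operatorname{dist}(\mu_k,S(p_{k+1}))\le Ck^{-2}$. Thus $\|z_{k+1}\|\le q\|z_k\|+Ck^{-2}$. It follows that $z_k$, and hence $r(\lambda_k)$, is $O(k^{-2})$. By (2.1) the proof is complete. ∎

For most loads the rate can be read from the slip alone.

**Theorem 4.2.** *For Lebesgue almost every $L\in V_h'$, the following holds. If $\bar w\equiv0$ or $\bar w$ has no zero, the convergence is geometric. Otherwise $\varepsilon_k\asymp k^{-1}$ if $\bar w$ has an isolated zero other than a fixed end, and $\varepsilon_k\asymp k^{-2}$ if it has none.*

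*Proof.* We use [13], Cor. 3.5: for a proper convex function $f$ on a finite-dimensional space and almost every linear functional $L$, a minimizer $x$ of $f-L$ satisfies $0\in\operatorname{ri}\partial(f-L)(x)$. Apply this to $\mathcal J$, extended by $+\infty$ outside $K_h$. For such $L$ and any lift $v$, the equality $\mathcal J'(u_h;v)=0$ implies $\mathcal J'(u_h;-v)=0$.

If $v$ is a lift of $w\in\mathcal C_1$, then

$$\mathcal J'(u_h;\pm v)=\int_{\Gamma\setminus G_0}g(|w|\mp\bar\lambda w).$$

This vanishes for the upper sign, hence for both. So $\mathcal C_1$ is the space of functions vanishing outside $G_0$, and $H_1=\emptyset$. Thus $\nu=-1$ if $\bar w\equiv0$ or $\bar w$ has no zero, and $\nu=0$ otherwise.

All functions of $\mathcal C_1$ vanish at the fixed ends and at the non-isolated zeros of $\bar w$. At any other zero, some hat function supported in $G_0$ does not vanish. Theorem 4.1 now applies. ∎

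## 5. THE SLOWEST CASE

From now on, $x_0$ is free and $x_m$ is fixed. Put $\sigma=(-1)^{i-1}$ on $[x_{i-1},x_i)$.

**Theorem 5.1.** *On every mesh, each rate in (4.2) with $0\le\nu\le m$ occurs for some load. For $L(v)=(\sigma,v_t)$ and every fixed $\lambda_0$ with $\|\lambda_0\|_\infty<1$, in particular for $\lambda_0=0$,*

$$\|u^{(k)}-u_h\|_a\asymp k^{-2^m/(2^{m+1}-1)},\qquad \|\lambda_k-\sigma\|\asymp k^{-1/(2^{m+2}-2)}.\tag{5.1}$$

*Proof.* Any $u_h\in K_h$ and $\bar\lambda\in\Lambda$ with $\bar\lambda\bar w=|\bar w|$ form a saddle point for the load $L(v)=a(u_h,v)+(\bar\lambda,v_t)$. A slip that is positive on $[x_0,x_m)$ gives the rate $k^{-2}$. A slip with support $\Gamma$ that changes sign gives $k^{-1}$.

Next take $u_h=0$ and $\bar\lambda=\sigma1_{[x_0,x_\ell]}$, where $1\le\ell\le m$. By induction on $i\le\ell$, the cone $\mathcal C_i$ consists of the functions that vanish on $[x_i,x_m]$ and satisfy $(-1)^{i-1}w(x_{i-1})\ge0$. Hence the non-empty layers are $H_i=e_i$, $1\le i\le\ell$, and $\nu=\ell$.

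Let $\ell=m$. Then $S=\{\sigma\}$, $N=2^{m+1}$ and $E(\lambda_k)\asymp\|u^{(k)}\|_a^2$. By Theorem 4.1 and (3.2), it suffices to show that $\mu_k=1-\sigma\lambda_k$ satisfies

$$\|\mu_k\|^2\ge ck^{-1/(N-1)}.\tag{5.2}$$

For integers $s\le t$, put $A_i(s,t)=(-1)^i\varrho\sum_{s\le j<t}w_j(x_i)$. At the point $\theta x_{i-1}+(1-\theta)x_i$ of $e_i$, put

$$I(s,t)=(1-\theta)A_i(s,t)-\theta A_{i-1}(s,t).$$

There $\mu_{j+1}$ is the truncation of $\mu_j+I(j,j+1)$ to $[0,2]$. Induction on $t>s$ gives

$$\mu_t\ge\min\Big\{\mu_s+I(s,t),\ 2+\min_{s<s'\le t}I(s',t)\Big\}.\tag{5.3}$$

Let $k$ be large and $\tau=k^{-1/(N-1)}$. By (4.1) and (3.1),

$$|w_j(x_0)|\le C\tau^{2^m},\qquad \|\mu_j\|_{1,e_i}\le C\tau^{2^{m-i}}\qquad(j\ge k).\tag{5.4}$$

We claim that, for $i=0,\dots,m-1$,

$$A_i(s,t)\le b_i(t-s)+1\quad(k\le s\le t),\qquad\text{where } b_i=C_i\tau^{N-2^{m-i}}.\tag{5.5}$$

For $i=0$ this follows from (5.4). Assume it for $i-1$. Put $\theta_i=M\tau^{2^{m-i}}$ and $b_i=2\theta_ib_{i-1}$, where $M$ is a large constant and $k$ is so large that $\theta_i\le\frac14$.

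Suppose that (5.5) fails for some $s$, and take the first $t$ at which it fails. Subtraction shows that $A_i(s',t)\ge b_i(t-s')$ for $s\le s'\le t$. For $0\le\theta\le\theta_i$ we have $(1-\theta)b_i\ge\theta b_{i-1}$, and therefore

$$I(s',t)\ge-\theta,\qquad I(s,t)\ge1-2\theta.$$

By (5.3), $\mu_t\ge\frac12$ at all these points. Thus $\|\mu_t\|_{1,e_i}\ge cM\tau^{2^{m-i}}$, which contradicts (5.4) for large $M$. This proves (5.5).

For $i=m-1$ we obtain $A_{m-1}(s,t)\le Ck^{1/(N-1)}$ whenever $k\le s\le t\le2k$. Splitting into dyadic intervals, we deduce that

$$A_{m-1}(s,k)\le Ck^{1/(N-1)}\qquad(0\le s\le k).$$

Since $A_m=0$, inequality (5.3) on the last edge gives

$$\mu_k\ge1-\|\lambda_0\|_\infty-C\theta k^{1/(N-1)}.$$

This implies (5.2), with $c$ depending on $\|\lambda_0\|_\infty$. ∎

**Remark 5.1.** The first exponent in (5.1) tends to $\frac12$ as $m\to\infty$. Hence no exponent larger than $\frac12$ is valid for all meshes and loads, even if $\lambda_0=0$ and the constant may depend on both.

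## 6. THE INFLUENCE OF NUMERICAL INTEGRATION

In the implementation of [1], the multiplier is stored at quadrature points. Let $g$ be constant. Consider a shape-regular family of triangulations of the same body, each dividing $\Gamma$ into $m$ equal edges. In this section the constants do not depend on the mesh or the load.

Fix a quadrature formula on $[0,1]$ with positive weights and a node set $\Xi$ symmetric about $\frac12$. Let $Q$ be the set of nodes of the composite formula, with $x_m$ omitted. Its weights, multiplied by $g$, are $\omega_x\asymp1/m$. Throughout, we replace the scalar product by $(\lambda,\mu)=\sum_{x\in Q}\omega_x\lambda(x)\mu(x)$, the friction term by $(1,|v_t|)$, and $\Lambda$ by $[-1,1]^Q$. We keep the other notation. Inequalities (2.2) and (2.6) remain valid.

By the trace inequality, $\beta$ is bounded over the family. Fix $\varrho>0$ with $\varrho\sup\beta<2$. The worst convergence factor is

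$$q_h=\sup_{L,\lambda_0}\ \limsup_{k\to\infty}\|u^{(k)}-u_h\|_a^{1/k}.$$

Let $\xi$ be the largest node in $\Xi\setminus\{1\}$, and put $R=\xi/(1-\xi)$. By symmetry, either $R=0$ or $R\ge1$.

**Theorem 6.1.** *Under these assumptions, for large $m$,*

$$1-q_h\asymp\begin{cases}m^{-1}&\text{if }\Xi=\{0,1\},\\ m^{-3}&\text{if }\Xi=\{\frac12\}\text{ or }\Xi=\{0,\frac12,1\},\\ m^{-1}R^{-2m}&\text{in all other cases, where }R>1.\end{cases}$$

*Proof.* Put $M_m=1+R+\dots+R^{m-1}$. We have to show that $1-q_h\asymp1/(mM_m^2)$. Let $\varphi_0,\dots,\varphi_{m-1}$ be the hat basis of $W$, let $B=(\varphi_i(x))_{i,\,x\in Q}$, and let $|\cdot|$ be the Euclidean norm. The matrix $B$ has rank $m$: a function of $W$ that vanishes on $Q$ vanishes successively on $e_m,\dots,e_1$.

**(a) Every invertible $m\times m$ submatrix $B'$ of $B$ satisfies $|B'^{-1}|\le CM_m$.** Let its columns correspond to $y_0<\dots<y_{m-1}$. Then $\varphi_i(y_i)\neq0$. Indeed, $y_i\le x_{i-1}$ would make the first $i+1$ columns dependent, and $y_i\ge x_{i+1}$ would make the last $m-i$ columns dependent.

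Let $w\in W$. If $y_i\ne x_i$, let $x_{i'}$ be the other end of the edge containing $y_i$. By the symmetry of $\Xi$,

$$|w(x_i)|\le C|w(y_i)|+R|w(x_{i'})|.$$

Follow the map $i\mapsto i'$. It moves in one direction until it reaches an index $j$ with $j=m$, or $y_j=x_j$, or $(j')'=j$. In the first two cases $w(x_j)$ equals $0$ or $w(y_j)$. In the third, two distinct quadrature points lie in one edge, so $|w(x_j)|\le C(|w(y_j)|+|w(y_{j'})|)$. Consequently,

$$|w(x_i)|\le C\sum_j\gamma_{|i-j|}|w(y_j)|,\qquad \gamma_0=1,\quad\gamma_s=R^s+R^{s-1}\quad(1\le s<m),$$

with $R^0=1$. Young's inequality for convolutions proves (a).

**(b) The lower bound for $1-q_h$.** Let $\lambda\in\Lambda$, $z=\omega(\lambda-\bar\lambda)$ and $b=Bz$. Among the solutions of $Bz'=b$ with each $z'_x$ between $0$ and $z_x$, choose one of least $\ell^1$-norm. Then $\lambda-z'/\omega$ is a multiplier.

Consider the polyhedron of solutions of $B\zeta=b$ that vanish where $z'$ does and satisfy $\zeta_xz'_x\ge0$. It is bounded, since subtracting a small recession direction from $z'$ would contradict minimality. Each of its vertices uses linearly independent columns of $B$, and these can be completed to an invertible submatrix. As $z'$ is a convex combination of the vertices, (a) gives $|z'|\le CM_m|b|$.

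Let $v$ be the lift of $\sum b_i\varphi_i$ that vanishes at all nodes outside $\Gamma$. Shape regularity gives $\|v\|_a\le C|b|$, while $|b|^2=-a(u(\lambda)-u_h,v)$. Hence

$$d(\lambda)^2\le Cm|z'|^2\le CmM_m^2\|u(\lambda)-u_h\|_a^2.$$

Multipliers are fixed points of $U$, so (2.2) yields

$$d(U\lambda)^2\le\Big(1-\frac{c}{mM_m^2}\Big)d(\lambda)^2.$$

Since $\|u(\lambda)-u_h\|_a\le\beta^{1/2}d(\lambda)$ by (2.6), the lower bound follows.

**(c) The upper bound for $1-q_h$.** Take $L(v)=(\sigma,v_t)$, so that $u_h=0$, and write $\lambda=\sigma(1-\mu)$. The dual function becomes

$$f(\mu)=\max_{v\in K_h}\big\{(\sigma\mu,v_t)-\tfrac12a(v,v)\big\}.$$

It is differentiable and positively homogeneous of degree two. One step of the algorithm truncates $\mu-\varrho\nabla f(\mu)$ to $[0,2]$. Put

$$\gamma=\min\{2f(\mu):\mu\ge0,\ \|\mu\|=1\}.$$

If $\mu\ge0$ and $f(\mu)=0$, then $(\sigma\mu,\varphi_i)=0$ for all $i$. This forces $\mu=0$ successively on $[x_0,x_1),[x_1,x_2),\dots$. Thus $\gamma>0$.

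To estimate $\gamma$, put $p=m$ if $R=1$ and $p=2$ otherwise. Define $z_0=0$, and let $z_{i+1}-Rz_i$ equal $1$ for $i<p$ and $0$ for $i\ge p$. Let $\omega\psi=z_i$ at the point $(1-\xi)x_{i-1}+\xi x_i$, for $1\le i\le m$, and let $\psi=0$ elsewhere. Then

$$(\sigma\psi,v_t)=(1-\xi)\sum_{i<p}(-1)^iv_t(x_i)\le Cp^{1/2}\|v\|_a.$$

Here we paired consecutive terms and used $v_t(x_m)=0$, together with $\sum_i|v_t(x_i)-v_t(x_{i+1})|^2\le C\|v\|_a^2$. The latter follows from shape regularity and Korn's inequality. Thus $f(\psi)\le Cp$. In each of the cases $R=0$, $R=1$ and $R>1$, we also have

$$\|\psi\|^2\ge cm\sum_i z_i^2\ge cmpM_m^2.$$

Therefore $\gamma\le C/(mM_m^2)$, and $\varrho\gamma<1$ for large $m$.

A vector $\mu$ attaining $\gamma$ minimizes $f-\frac\gamma2\|\cdot\|^2$ on the non-negative orthant. Hence $\nabla f(\mu)=\gamma\mu$ where $\mu>0$, and $\nabla f(\mu)\ge0$ elsewhere. Scale it so that $\mu\le2$, and start the algorithm there. By homogeneity,

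$$\mu_k=(1-\varrho\gamma)^k\mu,\qquad u^{(k)}=(1-\varrho\gamma)^ku^{(0)}\ne0.$$

Thus $1-q_h\le\varrho\gamma$. ∎

## EXAMPLES

(i) Let $g$ be constant and let all edges have length $h$. The load in (5.1) is then

$$L(v)=\tfrac12gh\,v_t(x_0),$$

a single tangential force at the free end. Testing $\mathcal J$ with small multiples of a lift of $\varphi_0$ shows that any larger force produces slip. The slowest rate thus occurs exactly when the discretized body, pushed at its corner, is about to move. With four edges, the displacement error has order $k^{-16/31}$ and the multiplier error has order $k^{-1/62}$.

(ii) For the two-point Gauss rule, $R=2+\sqrt3$. In the worst case, the asymptotic number of iterations per digit of accuracy has order $m(7+4\sqrt3)^m\approx m\cdot13.9^m$. For Simpson's rule, which has the same degree of exactness, the order is $m^3$. For the trapezoidal rule it is $m$.

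## Summary

Uzawa's algorithm is studied for the plane contact problem with a given, uniformly positive friction bound on a straight boundary, with linear elements and an undiscretized multiplier. On a fixed mesh with $m$ contact edges, the displacement error for the worst initial multiplier either decays geometrically or has exact order $k^{-2}$ or $k^{-2^\nu/(2^{\nu+1}-1)}$, where $0\le\nu\le m$ is an explicit index of the load. For equal edges, a constant friction bound, and one free and one fixed end, the order of the worst convergence factor is determined for every symmetric quadrature formula with positive weights.
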